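# Can Noise Rescue the Lasso?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yes, by a power of the sample size. Liao, Ma, Neuhierl and Shi (2024) recommend giving up variable selection in factor models and adding pure noise to least squares instead. We hand their noise to the variable selector. In a Gaussian factor model with $n$ observations and about as many informative predictors, the excess risk of the Lasso is at least of order $(n\log n)^{-1/2}$, however it is tuned. Adding $\nu n$ noise regressors outside the $\ell_1$ budget and averaging over the noise changes the rate to $n^{-1/(2-\min\{\nu,1/\nu\})}$, times a logarithmic factor and a constant that we determine. Slightly fewer than $n$ noise regressors give the oracle rate $1/n$. The ridge penalty that such noise is thought to imitate brings no gain in rate. The faster rates survive polynomially many irrelevant predictors of unknown identity, enough to make ridge, PCA and ridgeless regression inconsistent.

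## 1 Introduction

When a few latent factors drive both an outcome and its predictors, the best linear forecast puts a small weight on every informative predictor. Liao, Ma, Neuhierl and Shi (2024), henceforth LMNS, draw two lessons from this. The first is that the Lasso is the wrong tool, because the model is not sparse. The second is that minimum-norm least squares, which they call pseudo-OLS, improves when artificial noise is appended to the predictors. Their *noise-denoise* algorithm generates noise, fits the enlarged model, discards the noise coefficients, and averages over repeated draws.

LMNS treat selection and noise as rival strategies, and the Lasso never receives their noise-denoise treatment. We ask what happens when it does. The existing theory suggests that little should change. Fewer than $n$ noise regressors merely use up degrees of freedom, and a larger number act like a ridge penalty (Kobak et al., 2020). With $O(n)$ noise regressors, one would expect only the constants to move.

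That expectation turns out to be wrong. We establish three results.

The first measures what selection costs (Theorem 1). The excess risk of the Lasso is at least of order $(n\log n)^{-1/2}$ along its entire path, and this order is attained. This proves, with a sharp rate, the failure that LMNS argue informally.

The second, our main result, is that averaged noise changes the exponent (Theorem 2). Every single noisy fit still converges at the slow rate. Their average converges polynomially faster, with an exponent that varies continuously with the amount of noise. The exponent improves as the number of noise regressors approaches $n$ from either side, which is exactly where a single fit deteriorates. Close to that point the average attains the oracle rate (Theorem 3). The same proof shows that ordinary bagging turns $(n\log n)^{-1/2}$ into $(n\log n)^{-2/3}$ when the number of predictors is proportional to $n$ (Proposition 1).

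The third concerns informative predictors hidden among irrelevant ones (Theorem 4). The improved rates persist, up to a factor $n^{o(1)}$, for any polynomial number of irrelevant predictors. With enough of them, pseudo-OLS does asymptotically no better than forecasting zero. Selection and noise then achieve together what neither achieves alone.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|b\|_0$ counts nonzero entries, and $x_+=\max\{x,0\}$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between two positive constants. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 The Model and the Forecast

### 2.1 The factor model

For $t=1,\dots,n$ and $i=1,\dots,p$, the economist observes

$$
y_t=\rho'f_t+\epsilon_t,\qquad x_{i,t}=\lambda_i'f_t+u_{i,t}.
$$

In matrix form, $Y=F\rho+\epsilon$ and $X=F\Lambda'+U$. The first $p_0$ predictors are informative, and $\lambda_i=0$ for $i>p_0$. No forecast below uses this ordering.

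**Assumption 1.**

(i) The variables $f_t\sim N(0,I_K)$, $u_{i,t}\sim N(0,1)$ and $\epsilon_t\sim N(0,\sigma^2)$ are all independent. The parameters $K$, $\rho\neq0$ and $\sigma>0$ are fixed.

(ii) The loadings $\lambda_1,\dots,\lambda_{p_0}$ lie in the support of a compactly supported law $\mu$, and their empirical distribution converges weakly to $\mu$. The matrix $\Sigma_\lambda=\int\lambda\lambda'\,d\mu$ is nonsingular.

(iii) $n^{a_0}\le p_0\le p\le n^A$ for constants $A\ge a_0>1/2$.

For an independent new observation, the mean squared error of $x_{\rm new}'b$ exceeds the oracle value $\sigma^2$ by

$$
R(b)=\|\rho-\Lambda'b\|^2+\|b\|^2. \tag{2.1}
$$

The first term is the error in factor exposure. The second is the idiosyncratic variance left undiversified. The minimizer of $R$ is the dense vector $\beta=\Lambda(I+\Lambda'\Lambda)^{-1}\rho$ of LMNS. It satisfies $R(\beta)\asymp1/p_0$ and

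$$
\|\beta\|_1\to L_0:=\int|\lambda'\Sigma_\lambda^{-1}\rho|\,d\mu .
$$

### 2.2 The noise-denoise Lasso

**Algorithm 1.** Choose a budget $L$ and a number $q$ of noise regressors.

*Step 1 (noise).* Draw an $n\times q$ matrix $Z$ of independent $N(0,1)$ entries. Among the solutions of

$$
\min_{b,\,d}\ \|Y-Xb-Zd\|^2\quad\text{subject to}\quad\|b\|_1\le L,
$$

take the one with the smallest $\|b\|^2+\|d\|^2$. Call its first component $\widehat b$.

*Step 2 (denoise).* Forecast with $x_{\rm new}'\bar b$, where $\bar b=\mathbb E(\widehat b\mid X,Y)$.

With $L=\infty$, this is the noise-denoise pseudo-OLS of LMNS. With $q=0$, it is the Lasso of Tibshirani (1996). The generated noise is not charged to the budget, which is feasible because the economist knows which columns she generated.

**Assumption 2.** The budget $L>L_0$ is fixed, and one of the following holds:

(a) $q=0$;

(b) $q/n\to\nu\in(0,\infty)\setminus\{1\}$;

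(c) $q=n-\lceil n/\log n\rceil$.

Any constant above $L_0$ is allowed as the budget. The amount of noise enters the results through

$$
\omega=1-\min\Big\{\frac qn,\frac nq\Big\},\qquad h=\max\Big\{1,\frac qn\Big\},\qquad\alpha=\frac2{1+\omega}. \tag{2.2}
$$

We call $\omega$ the *overlap*. It equals one without noise and falls to zero at $q=n$.

In practice, Step 2 averages $B$ draws. Because $R$ is quadratic, the expected risk is then $(1-B^{-1})\mathbb ER(\bar b)+B^{-1}\mathbb ER(\widehat b)$. By Lemma 5 below, all results for $\bar b$ remain valid with $B\ge n^{0.6}$.

### 2.3 Relation to the literature on noise and bagging

Kobak et al. (2020) show that appending many noise features to minimum-norm least squares reproduces ridge regression. Ullah and Welsh (2024) and the later version of LMNS develop this shrinkage interpretation. Mentch and Zhou (2022) find that noise features can improve bagged trees, and they also explain the finding through ridge-like regularization. Wu et al. (2007) use artificial variables to tune a selection rule. The mechanism studied here is different, since it operates at a scale where a ridge penalty cannot change the rate.

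The idea of averaging an unstable selector is due to Breiman (1996). Bühlmann and Yu (2002) quantify the variance reduction for threshold rules. Meinshausen and Bühlmann (2010) and Wang et al. (2011) randomize the Lasso, the latter with the aim of spreading weight over correlated predictors. The closest precise analysis is that of Koriyama et al. (2024). They obtain the limiting risk of subagged regularized estimators, including the Lasso, for isotropic designs with $p\asymp n$. The risks there have positive limits, so the gains are constant factors. We know of no earlier result in which the convergence exponent of a Lasso ensemble depends on a fixed noise or subsampling ratio.

Dalalyan et al. (2017) and Zhang et al. (2017) construct special designs on which the Lasso cannot beat the order $n^{-1/2}$. Bratsberg et al. (2025) give upper bounds for the Lasso in latent variable models. Theorem 1 gives a sharp lower bound in the standard factor model.

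## 3 Selection Alone Is Slow

Consider minimizers of the elastic net criterion (Zou and Hastie, 2005),

$$
\|Y-Xb\|^2+\gamma_1\|b\|_1+\gamma_2\|b\|^2. \tag{3.1}
$$

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Fix $H>0$. There is $c>0$ such that, with probability tending to one,*

$$
R(b)\ge\frac c{\sqrt{n\log n}}
$$

*for every minimizer $b$ of (3.1) with $\gamma_1>0$ and $\gamma_2=0$. If $p\le n\log n$, the bound holds simultaneously for all $\gamma_1\ge0$ and $0\le\gamma_2\le Hn$.*

*(ii) If $p=p_0$ and Assumption 2 holds, a single fit from Step 1 satisfies*

$$
\mathbb ER(\widehat b)\sim\frac{2\sigma L}{h\sqrt{\omega n\log(p_0^2/n)}}.
$$

Part (i) covers every data-driven or oracle choice of penalty. Part (ii) with $q=0$ shows that its order is sharp. The factor $\omega^{-1/2}$ produces the familiar double descent peak near $q=n$.

The ridge interpretation of noise replaces $ZZ'$ by its mean $qI_n$. In Algorithm 1, this gives (3.1) with $\gamma_2=q$. When $p$ and $q$ are of order $n$, part (i) shows that this substitute stays at the slow rate.

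## 4 The Gain from Averaged Noise

### 4.1 Main result

Let $M(v)=\int\cosh(\lambda'v)\,d\mu$. Let $\vartheta\in\mathbb R^K$ be the unique solution of $\nabla\log M(\vartheta)=\rho/L$, whose existence is checked in Appendix A.3. Define

$$
V_n=\frac{\kappa}{p_0}\left(\frac{\sigma p_0}{h\sqrt{\omega n}\,\log(p_0^2/n)}\right)^{2-\alpha},
\qquad
\kappa=\frac{(1+\omega)^4M(\alpha\vartheta)}{\pi\sqrt{1-\omega^2}}\left(\sqrt{\frac\pi2}\,\frac L{M(\vartheta)}\right)^{\alpha}. \tag{4.1}
$$

**Theorem 2.** *Let Assumptions 1 and 2(b) hold with $p=p_0$. Then*

$$
\mathbb ER(\bar b)\sim\frac{\sigma^2K}n+V_n .
$$

*In particular:*

*(i) If $p_0\asymp n$, then $\mathbb ER(\bar b)\asymp n^{-1/(1+\omega)}(\log n)^{-2\omega/(1+\omega)}$.*

*(ii) If $p_0^{1-\omega}\ge n$, then $\mathbb ER(\bar b)\sim\sigma^2K/n$.*

The value in (ii) is the excess risk of least squares on the true factors, including the constant. The algorithm reaches it without estimating the factors or their number. For case (i), the exponents are as follows.

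| $q/n$ | 0 | 1/2 | 3/4 | 9/10 | 10/9 | 4/3 | 2 |
|---|---|---|---|---|---|---|---|
| Single fit | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| Averaged fit | 1/2 | 2/3 | 4/5 | 10/11 | 10/11 | 4/5 | 2/3 |

### 4.2 Discussion

Informally, the informative predictors are close substitutes, so the Lasso chooses among them by the accidental correlation between $u_i$ and $\epsilon$. Ignoring logarithms, it keeps $\sqrt n$ of them and gives each a weight of $n^{-1/2}$. This delivers the right factor exposure but leaves $\|\widehat b\|^2\approx n^{-1/2}$.

Noise changes which accidents the Lasso sees. Under two independent draws of $Z$, the standardized scores of a given predictor have correlation $\omega$. Selection is a rare event, of probability about $\sqrt n/p_0$. For Gaussian scores with correlation $\omega$, two such events occur together with probability about $(\sqrt n/p_0)^{\alpha}$. The exponent $\alpha$ is classical in the study of Gaussian tails (Savage, 1962; Nelson, 1973; Ledford and Tawn, 1996).

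The quantity $\mathbb E\|\bar b\|^2$ is the expected inner product of two such fits. It is therefore about

$$
p_0\cdot(\sqrt n/p_0)^{\alpha}\cdot n^{-1},
$$

which is the order of $V_n$. A constant reduction in the correlation of the scores produces a polynomial reduction in the overlap of the selected sets.

The main work in the proof is to justify this coordinatewise picture in a strongly collinear design. Lemma 5 shows that the Lasso is a soft-thresholding rule applied to independent scores, up to $K+1$ common parameters and a uniformly negligible error.

### 4.3 Choosing the amount of noise

Theorem 2 favors a small overlap, but a very small overlap leaves each fit with too few effective observations. An overlap of $1/\log n$ satisfies both requirements.

**Theorem 3.** *Let Assumption 1 hold with $p=p_0$, let $L>L_0$ be fixed, and let $q=n-\lceil n/\log n\rceil$. Then*

$$
\mathbb ER(\bar b)=O\Big(\frac1n+\frac1{p_0}\Big).
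$$

The first term is the cost of estimating $\rho$ from observed factors. The second is the order of $R(\beta)$, which is incurred even when all parameters are known. This choice of $q$ depends only on $n$.

### 4.4 Mini-batches and the bootstrap

LMNS also propose averaging over random mini-batches of observations. For the Lasso, this has the same effect as adding noise.

**Proposition 1.** *Let Assumption 1 hold with $p=p_0$, and fix $L>L_0$. Replace Step 1 by the Lasso with budget $L$, fitted on either*

*(i) $m$ observations drawn without replacement, where $m/n$ has a limit in $(0,1)$; or*

*(ii) $n$ observations drawn with replacement.*

*Then the conclusions of Theorem 2 hold with $h=1$, and with $\omega=m/n$ in (i) and $\omega=1/2$ in (ii).*

The bagged Lasso thus has excess risk of order $(n\log n)^{-2/3}$ when $p_0\asymp n$. When $p_0\ge n^2$, it is as efficient as least squares on the true factors.

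## 5 When the Informative Predictors Are Hidden

If every predictor is informative, dense methods such as PCA already perform well (Bai and Ng, 2006). Selection is attractive when most predictors are irrelevant, and averaging preserves that advantage.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) Under Assumption 2, for every $\varepsilon>0$ and all large $n$,*

$$
\mathbb ER(\bar b)\le n^{\varepsilon}\left[\frac1n+\frac1{p_0}\Big(\frac{p_0}{\sqrt n}\Big)^{2-\alpha}\right].
$$

*In case (c), the bracket is $O(1/n+1/p_0)$.*

*(ii) If $p/(np_0^2)\to\infty$, then $\inf_{w\in\mathbb R^n}R(X'w)\to\|\rho\|^2=R(0)$ in probability.*

Part (ii) covers pseudo-OLS with or without added noise, as well as ridge, principal component regression and partial least squares on all $p$ predictors, under any tuning.

For example, take $p_0=n$ and $p=n^4$. All of those methods are inconsistent, and the Lasso has risk at least $n^{-1/2-o(1)}$. The noise-denoise Lasso in case (c) has risk at most $n^{-1+o(1)}$. Methods that screen before extracting factors are also designed for this setting (Bair et al., 2006; Giglio et al., 2023), and we make no claim of superiority over them.

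## 6 Conclusion

In a factor model, the Lasso finds the right exposure but holds too few predictors. Artificial noise makes repeated fits select almost disjoint sets, so their average diversifies. The result is a faster rate of convergence, governed by the ratio of noise regressors to observations.

The results are asymptotic. They assume independent Gaussian observations, homoskedastic idiosyncratic errors, bounded loadings, and factors that are strong within the informative block. Serial dependence, weak factors, and noise charged to the $\ell_1$ budget are not covered.

## A Proofs

Write $\ell=\log n$, $\xi=\ell^{-1/2}$ and $\bar\lambda=\max_{\operatorname{supp}\mu}\|\lambda\|$. Let $u_i$ be the $i$th column of $U$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Soft thresholding, $\eta(x;\tau)=\operatorname{sign}(x)(|x|-\tau)_+$, acts coordinatewise.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $\zeta\prec a$, or $\zeta=O_\prec(a)$, if $\|\zeta\|\le n^\varepsilon a$ w.o.p. for every $\varepsilon>0$. Such bounds absorb powers of $\ell$. When uniform, they survive unions over polynomially many events. A tilde marks quantities computed from the same data and an independent second draw of the noise or resample.

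### A.1 Preliminaries

**Lemma 1.** *Under Assumption 2, or in the setting of Proposition 1, $\widehat b$ solves*

$$
\min_{\|b\|_1\le L}\ (Y-Xb)'W(Y-Xb)+(h-1)\|b\|^2, \tag{A.1}
$$

*where $W\neq0$ is positive semidefinite and independent of $(F,U,\epsilon)$. Moreover, $1\le h\le C$, $1/\ell\le\omega\le1$, and:*

*(i) $\|W\|\prec1/n$;*

*(ii) each of $\operatorname{tr}W$, $\omega n\operatorname{tr}W^2$ and $n\operatorname{tr}W\widetilde W$ equals $1+O_\prec(n^{-1/2})$;*

*(iii) $\mathbb EW=(1+o(1))I_n/n$ and $\mathbb E(\operatorname{tr}W)^4\le C$.*

*Proof.* **Case $q<n$.** Minimizing over $d$ gives $W=P/(n-q)$, where $P$ projects onto the orthogonal complement of the columns of $Z$. Everything except the cross trace is immediate. For a fixed unit vector $w$, the variable $w'\widetilde Pw$ has a beta law, and $nw'\widetilde Ww=1+O_\prec(n^{-1/2})$. Applying this to the eigenvectors of $W$ gives the cross trace.

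**Case $q>n$.** Every $b$ can be completed to an exact fit. The smallest $\|d\|^2$ that does so is $(Y-Xb)'G(Y-Xb)$, where $G=(ZZ')^{-1}$. Hence $W=(q-n)G/n$.

With probability at least $1-2e^{-x^2/2}$, the singular values of $Z$ lie within $\sqrt n+x$ of $\sqrt q$ (Davidson and Szarek, 2001, Theorem II.13). This gives (i). For a unit vector $w$, the variable $1/w'Gw$ is $\chi^2_{q-n+1}$. This gives (iii), the trace and the cross trace.

Finally, $(G^2)_{tt}=G_{tt}^2(1+\|c_t\|^2)$, where $c_t$ is the coefficient from regressing row $t$ of $Z$ on the other rows. The variable $\|c_t\|^2$ is a ratio of independent $\chi^2_{n-1}$ and $\chi^2_{q-n+2}$ variables. So $\omega(1+\|c_t\|^2)=1+O_\prec(n^{-1/2})$, which gives $\operatorname{tr}W^2$.

**Resampling.** For a mini-batch $S$, take $W=\operatorname{diag}(1_{t\in S})/m$. The cross trace is $|S\cap\widetilde S|/m^2$, and Hoeffding's inequality applies.

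For the bootstrap, $nW$ is the diagonal matrix of resampling counts. These are independent Poisson(1) variables conditioned on an event of probability of order $n^{-1/2}$. Claims (i) and (ii) hold for independent Poisson variables by moment bounds, and w.o.p. statements survive this conditioning. Claim (iii) is immediate. ∎

Put

$$
\Delta=U'WU-I_p,\qquad s=\|W\epsilon\|,\qquad s_0=\frac\sigma{\sqrt{\omega n}},\qquad z=\frac{U'W\epsilon}s .
$$

Given $(W,\widetilde W,\epsilon)$, the pairs $(z_i,\tilde z_i)$ are independent and standard bivariate normal, with correlation $r=\epsilon'W\widetilde W\epsilon/(s\tilde s)$.

**Lemma 2.**

*(i) Suppose that, conditionally on a $\sigma$-field containing $W$, the coordinate pairs of $g_1,g_2\in\mathbb R^n$ are i.i.d. centered Gaussian, with standard deviations $\sigma_1,\sigma_2$ and covariance $\sigma_{12}$. Then $g_1'Wg_2-\sigma_{12}\prec n^{-1/2}\sigma_1\sigma_2$.*

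*(ii) Simultaneously for all $k\le n\ell$ and all vectors $v_1,v_2$ with at most $k$ nonzero entries, $v_1'\Delta v_2\prec\sqrt{k/n}\,\|v_1\|\|v_2\|$.*

*(iii) $s/s_0-1\prec n^{-1/2}$ and $r-\omega\prec n^{-1/2}$.*

*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard normal vector $g$, a fixed matrix $Q$ and $x\ge1$,

$$
|g'Qg-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt x+\|Q\|x)
$$

with probability at least $1-2e^{-x}$.

Part (i) follows by polarization, with $Q=W$ and $x=\ell^2$. For (ii), take $x=k\ell^2$ and a union bound over $1/4$-nets of the unit spheres of all supports of size $k$. There are at most $(9p)^{2k}$ pairs of net points, and passing from the nets to all vectors costs a factor of two. For (iii), take $Q=W^2$ and $Q=W\widetilde W$, whose Frobenius norms are $O_\prec(n^{-3/2})$. ∎

In particular, all entries of $\Delta$, $U'WF$, $F'W\epsilon$ and $F'WF-I_K$ are $O_\prec(n^{-1/2})$.

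For $\theta\in\mathbb R^K$ and $\tau\in\mathbb R$, define

$$
S(\theta,\tau)=\{i:|z_i+\lambda_i'\theta|>\tau\},\qquad N(\theta,\tau)=|S(\theta,\tau)|,\qquad\bar N=\mathbb EN.
$$

Let $\mathcal G$ be the set of points of $n^{-1}\mathbb Z^{K+1}$ with norm at most $3n^2$.

**Lemma 3.** *The following hold w.o.p.*

*(i) $\bar N/2-\ell^2\le N\le2\bar N+\ell^2$ everywhere on $\mathcal G$.*

*(ii) $N(\theta,\tau-2\xi)\le CN(\theta,\tau+2\xi)+C\ell^2$ for all $\|\theta\|\le n$ and $\tau\ge0$.*

*Proof.* Part (i) is Chernoff's inequality and a union bound.

The normal hazard rate satisfies $\phi(x)/\bar\Phi(x)\le1+x_+$. Distinguishing whether $x-7\xi$ exceeds $\sqrt{2A\ell}$, we obtain $\bar\Phi(x-7\xi)\le C\bar\Phi(x)+n^{-A}$ for every $x$. Hence $\bar N(\theta,\tau-7\xi)\le C\bar N(\theta,\tau)+2$ for all $(\theta,\tau)$.

If $\tau\le n^2$, choose $(\theta_g,\tau_\pm)\in\mathcal G$ within $C/n$ of $(\theta,\tau\pm3\xi)$. Then $N(\theta,\tau-2\xi)\le N(\theta_g,\tau_-)$ and $N(\theta_g,\tau_+)\le N(\theta,\tau+2\xi)$, so (ii) follows from (i). If $\tau>n^2$, the left side of (ii) is zero on the event $\|z\|_\infty\le\ell$, which holds w.o.p. ∎

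**Lemma 4.** *Let $(g,\tilde g)$ be standard bivariate normal with correlation $r$. As $\tau\to\infty$, uniformly over bounded $x,y$ and $|r|\le1-c$,*

$$
\mathbb E\Big(g-\tau+\frac x\tau\Big)_+^2\sim\frac{2\phi(\tau)e^x}{\tau^3},
$$

$$
\mathbb E\Big(g-\tau+\frac x\tau\Big)_+\Big(\tilde g-\tau+\frac y\tau\Big)_+\sim\frac{(1+r)^4}{2\pi\sqrt{1-r^2}\,\tau^4}\exp\Big(\frac{x+y-\tau^2}{1+r}\Big).
$$

*Proof.* The joint density at $(\tau+v/\tau,\tau+w/\tau)$ is

$$
\frac1{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{\tau^2+v+w}{1+r}-\frac{v^2-2rvw+w^2}{2(1-r^2)\tau^2}\Big).
$$

Apply dominated convergence and the identity $\int(v+x)_+e^{-v/(1+r)}dv=(1+r)^2e^{x/(1+r)}$. The first formula follows in the same way from $\int(v+x)_+^2e^{-v}dv=2e^x$. ∎

### A.2 Optimality conditions and proof of Theorem 1(i)

Suppose that $b$ minimizes the objective in (A.1) plus $2\gamma\|b\|_1$ over $\mathbb R^p$, for some $\gamma\ge0$. Then

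$$
X'W(Y-Xb)-(h-1)b\in\gamma\,\partial\|b\|_1 .
$$

Let $\delta=\rho-\Lambda'b$, so that $Y-Xb=\epsilon+F\delta-Ub$. Define

$$
\tau=\frac\gamma s,\qquad\theta=\frac{F'W\epsilon+F'WF\delta-F'WUb}s,\qquad e=\frac{U'WF\delta-\Delta b}s. \tag{A.2}
$$

Substituting $X=F\Lambda'+U$ gives

$$
z+\Lambda\theta+e-\frac hsb\in\tau\,\partial\|b\|_1,\qquad\text{that is,}\qquad b=\frac sh\,\eta(z+\Lambda\theta+e;\tau). \tag{A.3}
$$

By Lagrange duality, every solution of (A.1) satisfies (A.3) for some $\tau\ge0$ with $\tau(L-\|b\|_1)=0$.

*Proof of Theorem 1(i).* Take $W=I_n/n$ and $h=1+\gamma_2/n$. The events in Lemmas 2 and 3 do not depend on the penalties.

Almost surely, the columns of $X$ are in general position. The Lasso solution is then unique and has at most $n$ nonzero entries for every $\gamma_1>0$ (Tibshirani, 2013, Lemmas 3 and 4). So $k:=\|b\|_0\le n\ell$ in both cases of the theorem.

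We may assume $R(b)\le n^{-1/2}$. Then $\|\delta\|\le n^{-1/4}$ and $\|b\|\le n^{-1/4}$, and

$$
\|b\|_1\ge\|\Lambda'b\|/\bar\lambda\ge c,\qquad k\ge\|b\|_1^2/\|b\|^2\ge c\sqrt n. \tag{A.4}
$$

Since $\|b\|_1\le\sqrt k\|b\|\prec n^{1/4}$, equation (A.2) gives $\theta\prec n^{1/4}$. Lemma 2 gives $\|e_S\|\prec\sqrt k\,n^{-1/4}$ for all sets with $|S|\le k$. Hence at most $kn^{-1/3}$ coordinates have $|e_i|>\xi$.

By (A.3) and Lemma 3(ii),

$$
k\le N(\theta,\tau-2\xi)+kn^{-1/3}\le CN(\theta,\tau+2\xi)+C\ell^2+kn^{-1/3}.
$$

Thus $N(\theta,\tau+2\xi)\ge ck$. All but $kn^{-1/3}$ of the coordinates counted here satisfy $|b_i|\ge s\xi/h$, so $\|b\|^2\ge ck/(n\ell)$. Also $\|b\|^2\ge c/k$ by (A.4). Multiplying the two bounds gives $\|b\|^4\ge c/(n\ell)$. ∎

### A.3 The Lasso as a thresholding rule

Let $b^*=\Lambda(\Lambda'\Lambda)^{-1}\rho$. Then $\Lambda'b^*=\rho$, $\|b^*\|^2\le C/p_0$, and $\|b^*\|_1\to L_0<L$.

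**Lemma 5.** *Under Assumption 1, every solution $b$ of (A.1) satisfies*

$$
R(b)\prec n^{-1/2},\qquad N(\theta,\tau-2\xi)\prec n^{1/2},\qquad\|e\|_\infty\prec n^{-1/4},
$$

$$
\delta=s\theta-F'W\epsilon+O_\prec(n^{-3/4}). \tag{A.5}
$$

*Proof.* **Step 1: the slow rate.** This step follows Greenshtein and Ritov (2004). The difference $(Y-Xb)'W(Y-Xb)-\sigma^2-R(b)$ is a quadratic form in $(1,-b')'$. By Lemma 2(i), its coefficients are $O_\prec(n^{-1/2})$. It is therefore $O_\prec(n^{-1/2})$ uniformly over $\|b\|_1\le L$.

Comparing $b$ with $b^*$ gives $R(b)\le h\|b^*\|^2+O_\prec(n^{-1/2})\prec n^{-1/2}$. Consequently $\|\delta\|+\|b\|\prec n^{-1/4}$ and $\theta\prec n^{1/4}$.

**Step 2: most entries of $e$ are small.** Let $j=\lceil\sqrt n\rceil$. As in Candès et al. (2006), split $b$ into blocks of $j$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|b\|+L/\sqrt j\prec n^{-1/4}$.

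Lemma 2 then gives $\|e_J\|\prec\sqrt j\,n^{-1/4}$, where $J$ indexes the $j$ entries of $e$ of largest magnitude. Hence

$$
\|e_J\|_1\prec n^{1/4},\qquad\max_{i\notin J}|e_i|\prec n^{-1/4}.
$$

**Step 3: removing $e$.** Every $i\in S(\theta,\tau+2\xi)\setminus J$ has $|b_i|\ge s\xi/h$. So $N(\theta,\tau+2\xi)\le j+hL/(s\xi)\prec\sqrt n$, and Lemma 3(ii) gives $N(\theta,\tau-2\xi)\prec\sqrt n$.

Define

$$
b^\circ=b^\circ(\theta,\tau)=\frac sh\,\eta(z+\Lambda\theta;\tau).
$$

Both $b$ and $b^\circ$ vanish outside $J\cup S(\theta,\tau-2\xi)$, and $|b_i-b_i^\circ|\le s|e_i|$. Therefore

$$
\|b-b^\circ\|_1\prec n^{-1/4},\qquad\|b^\circ\|_1\prec1,\qquad\|b^\circ\|\prec n^{-1/4}. \tag{A.6}
$$

**Step 4: all entries of $e$ are small.** Let $w=W\epsilon/s$, let $g\sim N(0,I_p)$ be independent of everything else, and put

$$
U^\circ=(I_n-ww')U+wg'.
$$

Then $U^\circ$ has independent $N(0,1)$ entries and is independent of $(z,\epsilon,W,F)$. Also $U=U^\circ+w(z-g)'$.

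Let $\Delta^\circ=U^{\circ\prime}WU^\circ-I_p$. Each of $w'Ww$, $w'Wu_i^\circ$ and $F'Ww$ is $O_\prec(1/n)$. Hence all entries of $\Delta-\Delta^\circ$ and of $F'W(U-U^\circ)$ are $O_\prec(1/n)$.

For nonrandom $(\theta,\tau)$, the vector $b^\circ(\theta,\tau)$ is a function of $(z,\epsilon,W)$. Conditioning on these variables, Lemma 2(i) gives

$$
\|\Delta^\circ b^\circ(\theta,\tau)\|_\infty+\|F'WU^\circ b^\circ(\theta,\tau)\|\prec n^{-1/2}\|b^\circ(\theta,\tau)\|. \tag{A.7}
$$

Take a union bound over a grid of mesh $n^{-A-2}$ in $\{\|\theta\|\le n,\ 0\le\tau\le n^2\}$. Rounding to this grid changes $b^\circ$ by $O_\prec(n^{-2})$ in $\ell_1$ norm. For $\tau>n^2$, we have $b^\circ=0$ w.o.p. So (A.7) also holds at the random $(\theta,\tau)$, up to an additive $O_\prec(n^{-2})$.

Now write

$$
\Delta b=\Delta(b-b^\circ)+(\Delta-\Delta^\circ)b^\circ+\Delta^\circ b^\circ .
$$

By (A.6) and (A.7), the three terms have sup norms $O_\prec(n^{-3/4})$, $O_\prec(n^{-1})$ and $O_\prec(n^{-3/4})$. The same decomposition gives $F'WUb\prec n^{-3/4}$. Finally, $\|U'WF\delta\|_\infty$ and $\|(F'WF-I_K)\delta\|$ are $O_\prec(n^{-3/4})$. The remaining claims follow from (A.2). ∎

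We next locate the multipliers when $p=p_0$, beginning with the existence of $\vartheta$. The function $\log M(v)-\rho'v/L$ is strictly convex because $\Sigma_\lambda$ is nonsingular. Since $\rho=\int\lambda\,(\lambda'\Sigma_\lambda^{-1}\rho)\,d\mu$, we have $\rho'v\le L_0\max_{\operatorname{supp}\mu}|\lambda'v|$. On the other hand, $x^{-1}\log M(xv)\to\max_{\operatorname{supp}\mu}|\lambda'v|$ as $x\to\infty$. As $L>L_0$, the function tends to infinity along every ray, and its unique minimizer is $\vartheta$.

Define $\tau_0>0$ by

$$
2M(\vartheta)\,p_0s_0\,\phi(\tau_0)=hL\tau_0^2. \tag{A.8}
$$

Then $\tau_0^2\sim\log(p_0^2/n)\asymp\ell$.

**Lemma 6.** *If $p=p_0$, there is a nonrandom sequence $\varepsilon_n\to0$ such that, w.o.p.,*

$$
\tau_0|\tau-\tau_0|+\|\tau_0\theta-\vartheta\|+\Big|\frac{h\tau_0}{2s}\|b\|^2-L\Big|\le\varepsilon_n .
$$

*Proof.* Hold $e$ at its realized value. On the half-space $x\le\tau_0^2$ of $\mathbb R\times\mathbb R^K$, define the convex function

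$$
\Psi_n(x,v)=\frac{s\tau_0}{2h}\sum_i\Big(\Big|z_i+e_i+\frac{\lambda_i'v}{\tau_0}\Big|-\tau_0+\frac x{\tau_0}\Big)_+^2 .
$$

Let $(\hat x,\hat v)=(\tau_0(\tau_0-\tau),\tau_0\theta)$. By (A.3), the value of $\Psi_n$ at this point is $h\tau_0\|b\|^2/(2s)$, and its gradient is $(\|b\|_1,\rho-\delta)$. We have $\|b\|_1\le L$, with equality unless $\hat x=\tau_0^2$. Therefore $(\hat x,\hat v)$ minimizes

$$
\Psi_n(x,v)-Lx-(\rho-\delta)'v \tag{A.9}
$$

over the half-space.

Fix $(x,v)$. By Lemma 5, the sum in $\Psi_n$ lies w.o.p. between the two sums obtained by deleting $e_i$ and shifting the threshold by $\pm n^{-1/5}$. Each of these has independent terms. By Lemma 4, each has mean

$$
(1+o(1))\,4p_0\phi(\tau_0)\tau_0^{-3}e^xM(v),
$$

which is at least $c\sqrt n/\ell$ by (A.8). Truncating the terms at $\ell^2$ leaves the sums unchanged w.o.p. and changes their means negligibly. Chernoff's inequality and (A.8) now show that, for each $\varepsilon>0$, w.o.p. $\Psi_n(x,v)$ is within $\varepsilon$ of

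$$
\Psi(x,v)=Le^xM(v)/M(\vartheta).
$$

For convex functions, closeness at finitely many suitably chosen points implies uniform closeness on a given compact set. This is the argument of the convexity lemma in Pollard (1991), and it makes the approximation locally uniform w.o.p.

The function $\Psi(x,v)-Lx-\rho'v$ is strictly convex, with minimizer $(0,\vartheta)$. Since $\delta\prec n^{-1/4}$, the function (A.9) is w.o.p. larger on any fixed sphere around $(0,\vartheta)$ than at its center. By convexity, $(\hat x,\hat v)$ lies inside the sphere. As $\Psi(0,\vartheta)=L$, the claim holds with any fixed $\varepsilon$ in place of $\varepsilon_n$. A diagonal argument completes the proof. ∎

### A.4 Proofs of Theorem 1(ii), Theorems 2 and 3, and Proposition 1

Both $\|\widehat b\|$ and $\|\delta\|$ are bounded by constants, so the exceptional events contribute negligibly to their moments.

**A single fit.** Lemma 6 gives $\mathbb E\|\widehat b\|^2\sim2Ls_0/(h\tau_0)$. Together with (A.5), it also gives $\|\delta\|^2\prec1/n$. This proves Theorem 1(ii).

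**The averaged fit.** Write $b=\widehat b$, and let $\mathbb E_W$ denote averaging over $W$ alone. By (2.1),

$$
\mathbb ER(\bar b)=\mathbb E\|\mathbb E_W\delta\|^2+\sum_i\mathbb E\,b_i\tilde b_i. \tag{A.10}
$$

*Factor exposure.* Write $\delta=-F'W\epsilon+\zeta$. By (A.5) and Lemma 6, $\|\zeta\|\le Cs_0/\tau_0$ w.o.p. Lemma 1(iii) bounds the fourth moment of $\zeta$, so $\mathbb E\|\zeta\|^2\le C/(\omega n\ell)$. Also $\mathbb E\|F'(\mathbb EW)\epsilon\|^2\sim\sigma^2K/n$. Jensen's and Minkowski's inequalities give

$$
\big(\mathbb E\|\mathbb E_W\delta\|^2\big)^{1/2}=(1+o(1))\,\sigma\sqrt{K/n}+O\big((\omega n\ell)^{-1/2}\big). \tag{A.11}
$$

*Idiosyncratic variance.* Combine (A.3) with Lemmas 2(iii), 5 and 6. There is a nonrandom $\varepsilon_n'\to0$ such that, w.o.p., for all $i$ and both signs $\iota\in\{-1,1\}$, the quantity $(\iota b_i)_+$ lies between

$$
(1\pm\varepsilon_n')\,\frac{s_0}h\Big(\iota z_i-\tau_0+\frac{\iota\lambda_i'\vartheta\pm\varepsilon_n'}{\tau_0}\Big)_+ .
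$$

The same holds for $\tilde b_i$ with $\tilde z_i$. Expand

$$
b_i\tilde b_i=\sum_\iota(\iota b_i)_+(\iota\tilde b_i)_+-\sum_\iota(\iota b_i)_+(-\iota\tilde b_i)_+,
$$

and bound each product above and below in this way. By the Cauchy–Schwarz inequality, the exceptional events change the expectations by $O(n^{-D})$ for every $D$.

Now condition on $(W,\widetilde W,\epsilon)$ and apply Lemma 4 to the bounding products. In every case considered, $\omega$ is bounded away from one. By Lemma 2(iii), $\tau_0^2|r-\omega|\prec n^{-1/2}$, so $r$ may be replaced by $\omega$. Summed over $i$, the equal-sign terms contribute

$$
(1+o(1))\,\frac{p_0s_0^2}{h^2}\cdot\frac{(1+\omega)^4M(\alpha\vartheta)}{\pi\sqrt{1-\omega^2}\,\tau_0^4}\,e^{-\alpha\tau_0^2/2}.
$$

By (A.8),

$$
e^{-\tau_0^2/2}=\sqrt{\frac\pi2}\,\frac L{M(\vartheta)}\cdot\frac{h\tau_0^2}{p_0s_0},
$$

so this contribution equals $(1+o(1))V_n$. The opposite-sign terms involve correlation $-r$ and enter negatively. Their total size is at most $CV_n\exp\{-2\omega\tau_0^2/(1-\omega^2)\}$.

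*Theorem 2 and Proposition 1.* Here $\omega$ is bounded away from zero. The opposite-sign terms and the last term of (A.11) are negligible, so (A.10) gives $\mathbb ER(\bar b)\sim\sigma^2K/n+V_n$. Statements (i) and (ii) follow from

$$
nV_n\asymp\big(n/p_0^{1-\omega}\big)^{1/(1+\omega)}\,\ell^{-2\omega/(1+\omega)}.
$$

*Theorem 3.* Here $1/\ell\le\omega\le2/\ell$, so (A.11) is $O(n^{-1/2})$. Dropping the opposite-sign terms gives $\sum_i\mathbb Eb_i\tilde b_i\le(1+o(1))V_n$. The base of the power $2-\alpha$ in (4.1) is at most polynomial in $n$, and $2-\alpha\le4/\ell$. Hence $V_n\le C/p_0$. ∎

### A.5 Proof of Theorem 4

**Part (i).** Fix a small $\varepsilon>0$. We work on the intersection of the w.o.p. events with the event $\max\{\|z\|_\infty,\|\tilde z\|_\infty\}\le\sqrt{2(A+2)\ell}$. Its complement has probability $O(n^{-2})$, which is negligible in

$$
\mathbb ER(\bar b)=\mathbb E\,\delta'\tilde\delta+\mathbb E\,b'\tilde b .
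$$

*The multipliers are $O(\sqrt\ell)$.* Take the inner product of the subgradient in (A.3) with $b-b^*$. Using $\tau\|b\|_1=\tau L$, we obtain

$$
\tau(L-\|b^*\|_1)\le2L\|z+e\|_\infty-\theta'\delta+\frac{h\|b^*\|^2}{4s}.
$$

By (A.5), $-\theta'\delta\le\|\delta-s\theta\|^2/(4s)\prec n^{-1/2}$. The last term is $O(\sqrt n/p_0)=o(1)$. Hence $\tau\le C\sqrt\ell$.

Next, (A.3) gives $|\lambda_i'\theta|\le\tau+|z_i+e_i|+h|b_i|/s$. Averaging over $i\le p_0$ and using Assumption 1(ii),

$$
c\|\theta\|\le\frac1{p_0}\sum_{i\le p_0}|\lambda_i'\theta|\le C\sqrt\ell .
$$

It follows from (A.3) and (A.5) that

$$
\|\delta\|^2\le n^{-1+\varepsilon},\qquad\|b\|_\infty^2\le n^{-1+\varepsilon}. \tag{A.12}
$$

*No predictor is selected too often.* Call a point $(\theta_g,\tau_g)\in\mathcal G$ *thin* if its norm is at most $C\sqrt\ell$ and $\bar N(\theta_g,\tau_g)\le n^{1/2+\varepsilon}$. This is a nonrandom property.

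The grid point nearest to $(\theta,\tau-\xi)$ satisfies

$$
\operatorname{supp}b\subset S(\theta_g,\tau_g)\subset S(\theta,\tau-2\xi).
$$

It is thin by Lemmas 3(i) and 5.

At a thin point, let $\pi_i=\mathbb P(i\in S(\theta_g,\tau_g))$. The hazard rate bound gives

$$
|\log\pi_i-\log\pi_k|\le C\ell\,\|\lambda_i-\lambda_k\|.
$$

Cover $\operatorname{supp}\mu$ by finitely many open balls centered in it, small enough that $\pi_k\ge n^{-\varepsilon/2}\pi_i$ within each ball. By weak convergence, each ball eventually contains at least $c_\varepsilon p_0$ loadings. Since $\sum_k\pi_k\le n^{1/2+\varepsilon}$, every informative predictor has

$$
\pi_i\le n^{1/2+2\varepsilon}/p_0 .
$$

The bound also holds for $i>p_0$, because $\mathbb P(|z_i+a|>\tau_g)$ is smallest at $a=0$.

*Two fits overlap little.* We use Gaussian hypercontractivity (Nelson, 1973). For a standard bivariate normal pair with correlation $r$ and any Borel sets $B_1,B_2$,

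$$
\mathbb P(z_i\in B_1,\ \tilde z_i\in B_2)\le\{\mathbb P(z_i\in B_1)\,\mathbb P(\tilde z_i\in B_2)\}^{1/(1+|r|)}.
$$

Fix two thin points and put $\alpha_r=2/(1+|r|)\in[1,2]$. Given $(W,\widetilde W,\epsilon)$, the count $|S\cap\widetilde S|$ is a sum of independent indicators. Its mean is at most

$$
\frac12\sum_i(\pi_i^{\alpha_r}+\tilde\pi_i^{\alpha_r})\le n^{1/2+\varepsilon}\Big(\frac{n^{1/2+2\varepsilon}}{p_0}\Big)^{\alpha_r-1}\le Cn^{3\varepsilon}n^{\alpha/2}p_0^{1-\alpha},
$$

where the last step uses Lemma 2(iii). By Chernoff's inequality and a union bound, w.o.p. the count is at most twice this bound plus $\ell^2$, simultaneously for all pairs of thin points.

Combining this with (A.12) gives

$$
|b'\tilde b|\le n^{-1+\varepsilon}\big(Cn^{3\varepsilon}n^{\alpha/2}p_0^{1-\alpha}+\ell^2\big),\qquad|\delta'\tilde\delta|\le n^{-1+\varepsilon}.
$$

Since $\varepsilon$ is arbitrary, the bound in (i) follows. In case (c), $(p_0/\sqrt n)^{2-\alpha}\le C$.

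**Part (ii).** The irrelevant predictors form an $n\times(p-p_0)$ standard Gaussian matrix. By the singular value bound quoted in Lemma 1, w.o.p. $\|X'w\|^2\ge p\|w\|^2/2$ for all $w$. The same bound gives

$$
\|X\Lambda\|\le\|F\|\|\Lambda'\Lambda\|+\|U\Lambda\|\le C\sqrt n\,p_0 .
$$

Hence every $b=X'w$ satisfies $\|\Lambda'b\|\le a_n\|b\|$, where $a_n=C(np_0^2/p)^{1/2}\to0$. Therefore

$$
R(b)\ge(\|\rho\|-a_n\|b\|)_+^2+\|b\|^2\ge\frac{\|\rho\|^2}{1+a_n^2}.
$$

Taking $w=0$ gives the matching upper bound. ∎
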